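# Shadow packing bounds on quantum codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear programming bounds for qubit codes use that the shadow enumerator is non-negative. This paper shows that it also obeys upper bounds, for additive and non-additive codes alike. As a consequence, every $((n,K,3))_2$ code whose length is divisible by eight satisfies $K\le 2^n/(3n+8)$. This determines the maximum size of a single-error-correcting qubit code at the infinitely many lengths $n=8(4^m-1)/3$. We obtain similar bounds for $n\equiv 3,6 \pmod 8$ with $n\ge 11$. These lower the best known bounds from $295$ to $293$ at $n=14$, and from $7420$ to $7347$ at $n=19$. For pure codes, the new inequalities recover by hand all the improvements that Anglès Munné and Huber obtained by semidefinite programming. Finally, we show that the underlying semidefinite program implies the shadow inequalities, which answers a question of Anglès Munné, Nemec, and Huber.

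## 1. Introduction

An $((n,K,\delta))_2$ quantum code is a $K$-dimensional subspace of $n$ qubits that detects all errors on fewer than $\delta$ qubits. Denote by $K(n,\delta)$ the largest possible size $K$. The standard upper bounds on $K(n,\delta)$ come from a linear program (LP) in the quantum weight enumerators [13, 11]. Rains strengthened it with the shadow inequalities $S_j\ge0$ [12].

Even codes that correct a single error are not well understood. The optimal stabilizer codes of distance three are known for every length [14]. For these codes $K$ is a power of two, so any bound can be rounded down to a power of two. No such rounding is available for general codes. For example, a $[[40,33,3]]_2$ stabilizer code has been known since the work of Calderbank, Rains, Shor, and Sloane [4]. It has size $2^{40}/128$, while the strengthened quantum Hamming bound [15] allows $2^{40}/124$.

Anglès Munné, Nemec, and Huber introduced semidefinite programming (SDP) bounds that go beyond the LP [1]. With numerical certificates they excluded the parameters $((7,1,4))_2$, $((8,9,3))_2$, and $((10,5,4))_2$. Exact certificates and further improvements for $n\le19$ followed in Ref. [2]. Each certificate treats one set of parameters, and it does not indicate what happens at other lengths.

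These results show a pattern. At distance three, the SDP improves on the LP at $n=8,11,14,16,19$, and for pure codes also at $n=6$. These are exactly the lengths in the range of Ref. [2] that are congruent to $0$, $3$, or $6$ modulo $8$.

The aim of this paper is to explain this pattern and extend it to all lengths. The shadow enumerator measures how the time-reversed code overlaps with the error spaces of the code. These overlaps must obey Bessel's inequality, a constraint that the LP lacks [Result A, Section 4]. This gives closed-form bounds at distance three, which are attained infinitely often [Result B, Section 5]. For pure codes it also accounts for the other improvements found in Refs. [1, 2] [Result C, Sections 6 and 7].

## 2. Contributions

We ask the following.

**Question.** *Which constraint on the weight enumerators lies behind the non-existence of the $((8,9,3))_2$ code, and is this code the first member of an infinite family?*

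An *anticode* is a set of Pauli strings any two of which differ on fewer than $\delta$ qubits.

**Result A.** *Every anticode gives an upper bound on the shadow of an $((n,K,\delta))_2$ code. For pure codes these bounds are linear, and they include $S_0+\dots+S_t\le K$ for $2t<\delta$. For impure codes they involve the Knill-Laflamme coefficients.*

Result A is shown in Section 4, Theorem 1 and Corollaries 2 and 3.

**Result B.** *For all qubit codes, additive or not and pure or not,*

$$
\frac{2^n}{K(n,3)}\ \ge\
\begin{cases}
3n+8 & \text{if } n\equiv0 \pmod 8,\\
3n+13-o(1) & \text{if } n\equiv3 \pmod 8,\\
3n+12-o(1) & \text{if } n\equiv6 \pmod 8.
\end{cases}
$$

*The first bound is attained for $n=8(4^m-1)/3$ and every $m\ge1$. For large $n$, the LP with the shadow inequalities gives at best $3n+4$, $3n+5+o(1)$, and $3n+8+o(1)$, respectively.*

Result B is shown in Section 5, Theorem 4, Corollary 5, and Proposition 6. The bounds in Theorem 4 are explicit.

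**Result C.** *The main SDP relaxation of Ref. [1] implies the shadow inequalities, and for pure codes it implies Result A. Conversely, for pure codes Result A recovers every improved bound listed in Refs. [1, 2].*

Result C is shown in Section 6 and in Section 7, Theorem 10. It includes short proofs that $((13,1,6))_2$ and $((19,1,8))_2$ codes do not exist. To our knowledge, only computer-assisted proofs were known for these two cases.

### 2.1. Proof sketch

Consider a pure code of distance three whose length is divisible by eight.

- **A.** The code and its images under the $3n$ single-qubit errors are mutually orthogonal. Their overlaps with the time-reversed code add up to $S_0+S_1$, and so $S_0+S_1\le K$.
- **B.** The weight distribution that attains $K=2^n/(3n+4)$ in the LP is supported on the weights $0$, $3n/4$, and $3n/4+1$. The last of these is odd, and it makes $S_1$ too large.
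- **C.** We use one quadratic test polynomial on the even weights and another on the odd weights. Their difference is controlled by A. The resulting bound is the same as if all weights were even.

For an impure code, the error spaces need not be orthogonal and A becomes weaker. However, such a code has correlations of weight one or two, and the test polynomials are large at these weights. When $8\mid n$, this fully compensates for the loss.

## 3. Key concepts

### 3.1. Codes and weight enumerators

Let $\mathcal E_n=\{I,X,Y,Z\}^{\otimes n}$, and let $\operatorname{wt}$ count the non-identity tensor factors, ignoring phases. We describe a code by an isometry $V:\mathbb C^K\to(\mathbb C^2)^{\otimes n}$ with projector $\Pi=VV^\dagger$. The code has distance at least $\delta$ if the Knill-Laflamme conditions [9] hold:

$$
V^\dagger EV=c(E)\,\mathbb 1\quad\text{whenever } \operatorname{wt}(E)<\delta,\qquad\text{where } c(E)=\operatorname{tr}(\Pi E)/K. \tag{1}
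$$

It is *pure* if $c(E)=0$ for $0<\operatorname{wt}(E)<\delta$. Codes with $K=1$ are called *self-dual* and are pure by convention. We use the normalization

$$
a_j=\sum_{\operatorname{wt}(E)=j}c(E)^2,\qquad R=\frac{2^n}{K},
$$

so that $a_0=1$, and $K^2a_j$ is the enumerator $A_j$ of Ref. [1].

Let $\chi_E(F)=1$ if $E$ and $F$ commute, and $\chi_E(F)=-1$ otherwise. The quaternary Krawtchouk polynomials are $P_j(i)=\sum_{\operatorname{wt}(E)=j}\chi_E(F)$, where $F$ is any string of weight $i$. One has $P_1(i)=3n-4i$ and

$$
P_1^2=2P_2+2P_1+3n,\qquad P_1^3=6P_3+12P_2+(9n-2)P_1+6n. \tag{2}
$$

The constant term in the corresponding expansion of $P_1^4$ is $27n^2-6n$. The quantum MacWilliams identity and Eq. (1) give [13, 11]

$$
\sum_{i=0}^nP_j(i)\,a_i\ \ge\ R\,a_j\quad\text{for all } j,\quad\text{with equality for } 0\le j<\delta. \tag{3}
$$

### 3.2. Time reversal and the shadow

The time-reversed code is given by $\tilde V=Y^{\otimes n}\overline V$, where the bar denotes complex conjugation. Its projector is

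$$
\tilde\Pi=\tilde V\tilde V^\dagger=R^{-1}\sum_{F\in\mathcal E_n}(-1)^{\operatorname{wt}(F)}c(F)\,F .
$$

Following Rains [12], define

$$
s(E)=\frac1K\operatorname{tr}(\Pi E\tilde\Pi E)\ \ge0,\qquad \sigma_j=\sum_{\operatorname{wt}(E)=j}s(E).
$$

The shadow enumerator is $S_j=K\sigma_j$. Expanding both projectors in the Pauli basis gives

$$
\sum_{i=0}^n(-1)^iP_j(i)\,a_i=R\,\sigma_j. \tag{4}
$$

The LP consists of Eqs. (3) and (4), together with $a_0=1$, $a_j\ge0$, and $\sigma_j\ge0$.

Throughout, $\|\cdot\|$ denotes the Euclidean or Hilbert-Schmidt norm.

## 4. Shadow packing inequalities

Let $\mathcal A\subseteq\mathcal E_n$ be an anticode, so that $\operatorname{wt}(EF)<\delta$ for all $E,F\in\mathcal A$. Split it into the strings $\mathcal A_+$ of even weight and the strings $\mathcal A_-$ of odd weight. Let $\mu_\pm$ be the largest eigenvalue of the Gram matrix $\big(c(EF)\big)_{E,F\in\mathcal A_\pm}$, with $\mu_\pm=1$ if the set is empty. Then $\mu_\pm\ge1$, with equality for pure codes.

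**Theorem 1.** *For every $((n,K,\delta))_2$ code and every anticode $\mathcal A$,*

$$
\frac1{\mu_+}\sum_{E\in\mathcal A_+}s(E)+\frac1{\mu_-}\sum_{E\in\mathcal A_-}s(E)\ \le\ 1. \tag{5}
$$

*Proof.* Define the $K\times K$ matrices

$$
g_E=V^\dagger E\tilde V=V^\dagger\,(EY^{\otimes n})\,\overline V .
$$

They satisfy $\|g_E\|^2=K\,s(E)$. The matrix $Y$ is antisymmetric, while $XY$, $YY$, and $ZY$ are symmetric. Therefore

$$
g_E^T=(-1)^{n-\operatorname{wt}(E)}g_E. \tag{6}
$$

Symmetric matrices are orthogonal to antisymmetric ones. Hence $\operatorname{tr}(g_E^\dagger g_F)=0$ whenever the weights of $E$ and $F$ have different parity.

Set $\alpha_E=1/\mu_\pm$ for $E\in\mathcal A_\pm$, and let

$$
W=\sum_{E\in\mathcal A}\alpha_E\,EVg_E,\qquad T=\sum_{E\in\mathcal A}\alpha_E\|g_E\|^2 .
$$

Then $\operatorname{tr}(W^\dagger\tilde V)=T$. Because $\mathcal A$ is an anticode, Eq. (1) gives

$$
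\|W\|^2=\sum_{E,F\in\mathcal A}\alpha_E\alpha_F\,c(EF)\operatorname{tr}(g_E^\dagger g_F).
$$

The terms of mixed parity vanish. The terms with $E,F\in\mathcal A_\pm$ sum to at most $\mu_\pm^{-2}\cdot\mu_\pm\sum_{E\in\mathcal A_\pm}\|g_E\|^2$, as one sees by treating each matrix entry of the $g_E$ separately. Thus $\|W\|^2\le T$, and

$$
0\le\|\tilde V-W\|^2\le K-2T+T .
$$

Dividing by $K$ yields Eq. (5). ∎

### 4.1. Pure codes

**Corollary 2.** *Let $\theta_j$ be the fraction of all Pauli strings of weight $j$ that lie in the anticode $\mathcal A$. Then every pure $((n,K,\delta))_2$ code satisfies $\sum_j\theta_j\sigma_j\le1$.*

*Proof.* Consider the group that permutes the qubits and independently permutes the symbols $X,Y,Z$ on each qubit. It maps anticodes to anticodes, and it is transitive on the strings of each weight. Average Eq. (5) over all images of $\mathcal A$. ∎

We use three anticodes repeatedly:

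- all strings of weight at most $t$;
- all strings of weight at most $t$ on the last $n-1$ qubits;
- all strings that differ from $X\otimes I^{\otimes(n-1)}$ on at most two qubits.

For pure codes they give, in this order,

$$
\sigma_0+\dots+\sigma_t\le1\qquad\text{if }\delta\ge2t+1, \tag{7}
$$

$$
\sigma_0+\dots+\sigma_t+\tfrac{t+1}{n}\,\sigma_{t+1}\le1\qquad\text{if }\delta\ge2t+2, \tag{8}
$$

$$
\sigma_0+\sigma_1+\tfrac2n\,\sigma_2+\tfrac1n\,\sigma_3\le1\qquad\text{if }\delta\ge5. \tag{9}
$$

### 4.2. Impure codes

**Corollary 3.** *Every $((n,K,3))_2$ code satisfies*

$$
\sigma_0+\frac{\sigma_1}{\mu}\le1,\qquad\text{where }\mu=1+\sqrt{a_1+2a_2}. \tag{10}
$$

*Proof.* Let $\mathcal A$ consist of the strings of weight at most one. Then $\mu_+=1$, and it remains to show that $\mu_-\le\mu$.

Let $C$ be the Gram matrix of $\mathcal A_-$. Write $C-\mathbb 1$ in $3\times3$ blocks $C_{kl}$ indexed by pairs of qubits, and let $\tau_{kl}$ be the operator norm of $C_{kl}$.

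The diagonal block $C_{kk}$ has eigenvalues $0$ and $\pm\|b_k\|$, where $b_k$ is the Bloch vector of qubit $k$. Hence $\sum_k\tau_{kk}^2=a_1$. The off-diagonal blocks contain each $c(E)$ with $\operatorname{wt}(E)=2$ exactly twice. Hence $\sum_{k\ne l}\tau_{kl}^2\le2a_2$.

For a unit vector $z=(z_1,\dots,z_n)$ with $z_k\in\mathbb C^3$, the Cauchy-Schwarz inequality gives

$$
z^\dagger(C-\mathbb 1)z\le\sum_{k,l}\tau_{kl}\|z_k\|\|z_l\|\le\Big(\sum_{k,l}\tau_{kl}^2\Big)^{1/2}\le\sqrt{a_1+2a_2}.
$$

Thus $\mu_-\le\mu$. ∎

**Example.** The factor $\mu$ cannot be dropped. Append a qubit in the state $|0\rangle$ to the five-qubit code. Time reversal fixes the five-qubit code and flips the extra qubit. Thus $\sigma_0=0$ and $\sigma_1=2$, while $a_1=1$ and $a_2=0$. This code violates Eq. (7) and attains equality in Eq. (10).

## 5. Codes of distance three

Write $3n=M+r$, where $M$ is divisible by $8$ and $0\le r<8$. The cases $r=0,1,2$ correspond to $n\equiv0,3,6\pmod 8$.

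**Theorem 4.** *Consider any $((n,K,3))_2$ code.*

*(i) If $n\equiv0\pmod8$, then*

$$
K\le\frac{2^n}{3n+8}.
$$

*A code attaining this bound is pure and satisfies $\tilde\Pi=\Pi$. Its only non-zero weights are $3n/4$ and $3n/4+2$.*

*(ii) If $n\equiv3,6\pmod8$ and $n\ge11$, then*

$$
K\le2^n\,\frac{M-6+\gamma}{M(M+8)},\qquad\text{where }\gamma=\frac{8(M+8)}{M^2-16M+32}.
$$

*For pure codes this holds with $\gamma=0$, and then also for $n=6$.*

*Proof.* Let $u=u(i)=M-4i=P_1(i)-r$, and define

$$
f(i)=u^2+4u-8+(-1)^i(4u+8)=
\begin{cases}
u(u+8) & i\text{ even},\\
u^2-16 & i\text{ odd}.
\end{cases}
$$

We have $u\equiv0\pmod 8$ for even $i$, and $u\equiv4\pmod8$ for odd $i$. Hence $f(i)\ge0$ for all $i$. Moreover,

$$
f(0)=M(M+8),\qquad f(1)=f(2)=M(M-8).
$$

Eqs. (2)–(4) give $\sum_i a_i=R$ and $\sum_i(-1)^ia_i=R\sigma_0$, as well as

$$
\begin{aligned}
\textstyle\sum_i u\,a_i&=R\,(a_1-r),\\
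\textstyle\sum_i u^2a_i&=R\,\big(M+r+r^2+(2-2r)a_1+2a_2\big),\\
\textstyle\sum_i(-1)^iu\,a_i&=R\,(\sigma_1-r\sigma_0).
\end{aligned}
$$

Now bound $\sum_if(i)a_i$ from below by its first three terms and divide by $R$. With $D=M(M-8)/R$, this yields

$$
\frac{M(M+8)}R+D(a_1+a_2)\ \le\ M+r^2-3r-8+(6-2r)a_1+2a_2+4\sigma_1+(8-4r)\sigma_0. \tag{11}
$$

Set $x=a_1+2a_2$, so that $\mu=1+\sqrt x$ in Eq. (10).

(i) Here $r=0$ and $M=3n\ge24$. Suppose that $R\le M+8$. Then

$$
D\ge \frac{M(M-8)}{M+8}\ge12.
$$

Eq. (10) gives $2\sigma_0+\sigma_1\le\max(2,\mu)\le2+x/4$. Inserting both estimates into Eq. (11) leads to

$$
\frac{M(M+8)}R+5a_1+8a_2\le M .
$$

This forces $R=M+8$ and $a_1=a_2=0$. So $R<M+8$ is impossible, and a code with $R=M+8$ is pure.

For such a code Eq. (11) must hold with equality, and $2\sigma_0+\sigma_1=2$. Since $\sigma_0+\sigma_1\le1$, we get $\sigma_0=1$. This means $\operatorname{tr}(\Pi\tilde\Pi)=K$, so that $\tilde\Pi=\Pi$ and $a_i=0$ for odd $i$. Equality also requires $f(i)a_i=0$ for $i>0$. This leaves only $u\in\{0,-8\}$, that is, $i\in\{3n/4,\,3n/4+2\}$.

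(ii) Here $r\in\{1,2\}$, so that $r^2-3r=-2$. Eq. (10) gives $\sigma_0+\sigma_1\le\mu$. Then Eq. (11) implies

$$
\frac{M(M+8)}R\le M-6+4\sqrt x-(D-4)a_1-(D-2)a_2. \tag{12}
$$

For pure codes this is the claim with $\gamma=0$.

In general we may assume $R\le M(M+8)/(M-6)$, as otherwise there is nothing to prove. Since $M\ge32$,

$$
D\ge D_0:=\frac{(M-6)(M-8)}{M+8}\ge6 .
$$

Thus $(D-4)a_1+(D-2)a_2\ge(D_0-2)x/2$. Finally,

$$
4\sqrt x-\frac{D_0-2}{2}\,x\le\frac8{D_0-2}=\gamma .
$$

Together with Eq. (12) this proves the claim. ∎

The table compares Theorem 4 with the LP and SDP bounds listed in Ref. [2].

| $n$ | LP | SDP | Theorem 4 | SDP, pure | Theorem 4, pure |
|---|---|---|---|---|---|
| 8 | 9 | 8 | 8 | 8 | 8 |
| 11 | 53 | 42 | 42 | 41 | 41 |
| 14 | 324 | 295 | **293** | 290 | 290 |
| 16 | 1260 | 1170 | 1170 | 1170 | 1170 |
| 19 | 8426 | 7420 | **7347** | 7314 | 7314 |

The next cases are $K(22,3)\le52961$ and $K(24,3)\le209715$.

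### 5.1. Optimal codes

**Corollary 5.**

*(i) For $n=8(4^m-1)/3$ with $m\ge1$, one has $K(n,3)=2^{n-2m-3}$.*

*(ii) For $n=(4^m-7)/3$ with $m\ge3$, one has $\lfloor\log_2K(n,3)\rfloor=n-2m-1$.*

*Proof.* By Ref. [14, Theorem 1], there exist $[[n,n-2m-3,3]]_2$ stabilizer codes in case (i), and $[[n,n-2m-1,3]]_2$ stabilizer codes in case (ii). The first family is due to Ref. [4].

In case (i) we have $3n+8=2^{2m+3}$, and Theorem 4(i) gives the matching upper bound. In case (ii) we have $r=1$, $M+8=4^m$, and $\gamma<1$. Theorem 4(ii) then gives $K<2^n/(M+8)=2^{n-2m}$. ∎

Thus no non-additive code of the same length and distance is larger than the codes $[[8,3,3]]_2$, $[[40,33,3]]_2$, $[[168,159,3]]_2$, and so on. The first case is the result of Ref. [1].

### 5.2. Comparison with the linear program

**Proposition 6.** *For $r=0,1,2$ and all sufficiently large $n$, the LP is feasible with the real value $K=2^n/R$, where respectively*

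$$
R=M+4,\qquad R=\frac{M(M+4)}{M-2},\qquad R=\frac{M(M+8)}{M-2}.
$$

*Proof.* Let $h=M/4$, which is even. Choose $(a_{h+1},a_{h+2})$ respectively as

$$
(M/4,\ 0),\qquad\big((M+R)/4,\ 0\big),\qquad(R/2,\ M/8).
$$

Set $a_0=1$ and $a_h=R-1-a_{h+1}-a_{h+2}>0$, and let all other $a_i$ vanish. Substitution shows that

$$
\textstyle\sum_i u\,a_i=-rR,\qquad \sum_i u^2a_i=R(M+r+r^2).
$$

Hence Eq. (3) holds with equality for $j\le2$.

Next, $\sigma_0=1-2a_{h+1}/R\ge0$. For $j=1,2$ we have $R\sigma_j=-2P_j(h+1)\,a_{h+1}$. This is positive for large $n$, by Eq. (2) and $P_1(h+1)=r-4$.

Now let $j\ge3$ and $N_j=P_j(0)=3^j\binom nj$. Orthogonality of the Krawtchouk polynomials gives $N_iP_j(i)^2\le4^nN_j$. For $h\le i\le h+2$ one has $4^n/N_i=O(\sqrt n)$. Since $N_j=\Omega(n^3)$, it follows that

$$
\sum_{i>0}|P_j(i)|\,a_i=O\big(n^{5/4}\sqrt{N_j}\big)=o(N_j)
$$

uniformly in $j$. So for large $n$ the left-hand sides of Eqs. (3) and (4) are both at least $N_j/2$. This exceeds $Ra_j$, because $Ra_j\le R^2$ and $N_j$ is exponentially large whenever $a_j\neq0$. ∎

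Expanding Theorem 4 and Proposition 6 for large $n$ gives the constants in Result B.

## 6. Non-existence of pure codes

### 6.1. Self-dual codes

The next statement is known from Ref. [8] for $n=7$, and from SDP certificates [2] for $n=13$ and $19$.

**Proposition 7.** *There are no $((7,1,4))_2$, $((13,1,6))_2$, or $((19,1,8))_2$ codes.*

*Proof.* For $K=1$ the $g_E$ are scalars. As $n$ is odd, Eq. (6) shows that $\sigma_j=0$ for even $j$.

Inverting Eq. (4) gives $\sum_jP_i(j)\sigma_j=2^n(-1)^ia_i$. By purity, every polynomial $p$ of degree less than $\delta$ therefore satisfies

$$
\sum_jp(j)\,\sigma_j=2^{-n}\sum_j3^j\binom nj\,p(j).
$$

Take $p(j)=\binom{(n-j)/2}{\delta-1}$. The right-hand side is then the coefficient of $y^{\delta-1}$ in $\big((3+\sqrt{1+y})/2\big)^n$. The three cases read

$$
\sigma_1=\tfrac74,\qquad 6\sigma_1+\sigma_3=\tfrac{39}4,\qquad 36\sigma_1+8\sigma_3+\sigma_5=57 .
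$$

The first contradicts Eq. (7). The second contradicts $\sigma_1+\tfrac3{13}\sigma_3\le1$, which follows from Eq. (8).

For the third, consider all strings that differ from $I\otimes X\otimes I^{\otimes17}$ on at most three of the last $18$ qubits. Any two of them differ on at most seven qubits, so they form an anticode. It contains:

- all strings of weight one;
- the strings of weight three that act on qubit $1$ or $2$;
- the strings of weight five that act on qubit $1$ and equal $X$ on qubit $2$.

Corollary 2 gives $\sigma_1+\tfrac{17}{57}\sigma_3+\tfrac{10}{513}\sigma_5\le1$. Hence $36\sigma_1+8\sigma_3+\sigma_5\le51.3$, a contradiction. ∎

### 6.2. Distances four and five

For pure codes, the method of Theorem 4 applies at every distance.

**Proposition 8.** *Let $f_+$ and $f_-$ be real polynomials of degree less than $\delta$, with $f_+(0)>0$. Suppose that $f_+$ is non-negative on the even integers in $[0,n]$, and $f_-$ on the odd ones. Expand*

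$$
\tfrac12(f_++f_-)=\sum_jp_jP_j,\qquad\tfrac12(f_+-f_-)=\sum_jq_jP_j .
$$

*Let $\theta_j$ be as in Corollary 2, and let $\kappa\ge0$ satisfy $q_j\le\kappa\theta_j$ for all $j$. Then every pure $((n,K,\delta))_2$ code has*

$$
K\le2^n\,\frac{p_0+\kappa}{f_+(0)}.
$$

*Proof.* By Eqs. (3) and (4), purity, and Corollary 2,

$$
f_+(0)\le\sum_{i\text{ even}}f_+(i)a_i+\sum_{i\text{ odd}}f_-(i)a_i=R\Big(p_0+\sum_jq_j\sigma_j\Big)\le R\,(p_0+\kappa).
$$

The claim follows from $R=2^n/K$. ∎

We take $f_\pm(i)=\prod_{z\in Z_\pm}4(z-i)$ for suitable sets of zeros $Z_\pm$. The coefficients then follow from the expansions in Section 3.1.

**Corollary 9.** *If $n\equiv2\pmod8$ and $n\ge10$, then every pure $((n,K,4))_2$ code satisfies*

$$
K\le2^n\,\frac{(n+2)(3n-20)}{12\,n\,(n-2)(3n+2)}.
$$

*Proof.* Let $Z_+=\{(3n-6)/4,\ (3n+2)/4,\ n\}$ and $Z_-=Z_+-1$. Then

$$
f_+(0)=12n(n-2)(3n+2),\qquad p_0=3n^2-20n-40,
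$$

and $(q_0,q_1,q_2,q_3)=(2n+40,\ 4n-28,\ 12,\ 0)$. Apply Proposition 8 with Eq. (8) and $\kappa=6n$. ∎

This gives $K\le4$ for $n=10$ and $K\le921$ for $n=18$. The remaining cases of Ref. [2] are listed below. They use Eq. (8) for $\delta=4$ and Eq. (9) for $\delta=5$.

| $n$ | $\delta$ | $Z_+$ | $Z_-$ | $p_0$ | $q_0,q_1,q_2,q_3$ | $\kappa$ | pure $K\le$ |
|---|---|---|---|---|---|---|---|
| 15 | 4 | 10, 12, 14 | 9, 11, 15 | 390 | −60, 56, 4, 0 | 56 | 135 |
| 14 | 5 | 8, 10, 12, 14 | 7, 9, 11, 13 | 1176 | 672, 384, 96, 48 | 672 | 8 |
| 17 | 5 | 10, 12, 14, 16 | 9, 11, 13, 15 | 2208 | 192, 576, 48, 48 | 816 | 57 |
| 19 | 5 | 12, 14, 16, 18 | 11, 13, 15, 17 | 4224 | 1680, 816, 144, 48 | 1680 | 249 |

All six values agree with the SDP bounds for pure codes. Refs. [1, 2] also bound impure codes with these lengths and distances, and we do not recover those bounds.

## 7. Relation to the semidefinite programming bounds

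Identify Pauli strings with elements $a,b,\dots$ of $\mathrm{GF}(4)^n$, so that multiplication up to phases becomes addition. The main SDP relaxation of Ref. [1], in the form given in Ref. [2], asks for a real matrix $\Gamma\succeq0$ with $\Gamma_{00}=1$ such that:

- **(a)** $\Gamma_{ab}=0$ if $a$ and $b$ anticommute;
- **(b)** $\Gamma_{ab}=\Gamma_{a,a+b}$;
- **(c)** $\sum_b\Gamma_{ab}=R\,\Gamma_{aa}$;
- **(d)** the numbers $a_j=\sum_{\operatorname{wt}(b)=j}\Gamma_{bb}$ satisfy the equalities in Eq. (3).

Together with the symmetry of $\Gamma$, condition (b) says that $\Gamma_{ab}$ depends only on the unordered triple $\{a,b,a+b\}$. We call a solution *pure* if $a_j=0$ for $0<j<\delta$, and we define $\sigma_j$ by Eq. (4). Ref. [1] asks whether this program implies the shadow inequalities.

**Theorem 10.** *Every solution $\Gamma$ satisfies $\sigma_j\ge0$ for all $j$. Every pure solution also satisfies the inequalities of Corollary 2.*

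*Proof.* Write $\Gamma_{ab}=\langle v_a,v_b\rangle$ with real vectors $v_a$, and define

$$
u_y=R^{-1}\sum_a\chi_y(a)\,v_a,\qquad w_y=R^{-1}\sum_a(-1)^{\operatorname{wt}(a)}\chi_y(a)\,v_a .
$$

By (b) and (c), $\langle u_0,v_a\rangle=\Gamma_{aa}=\langle v_0,v_a\rangle$ for all $a$. Hence $u_0=v_0$.

If $a$ and $b$ commute, then $\operatorname{wt}(a)+\operatorname{wt}(b)\equiv\operatorname{wt}(a+b)\pmod2$. Using (a), substituting $e=a+b$, and then using (b), we find

$$
\langle w_y,w_z\rangle=R^{-2}\sum_{a,e}\chi_{y+z}(a)\,(-1)^{\operatorname{wt}(e)}\chi_z(e)\,\Gamma_{ae}=\langle u_{y+z},w_z\rangle. \tag{13}
$$

In particular, $\|w_y\|^2=\langle v_0,w_y\rangle$. Summing over all $y$ of weight $j$ gives

$$
\sigma_j=\sum_{\operatorname{wt}(y)=j}\|w_y\|^2\ge0.
$$

The same substitution shows that $\|u_y\|^2=\langle v_0,u_y\rangle$. By (d), it follows that $\sum_{\operatorname{wt}(y)=j}\|u_y\|^2=a_j$ for $j<\delta$. For a pure solution we thus have $u_y=0$ whenever $0<\operatorname{wt}(y)<\delta$.

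By Eq. (13), the vectors $w_y$ with $y$ in an anticode $\mathcal A$ are then mutually orthogonal. Therefore

$$
0\le\Big\|v_0-\sum_{y\in\mathcal A}w_y\Big\|^2=1-\sum_{y\in\mathcal A}\|w_y\|^2 .
$$

Averaging as in Corollary 2 ends the proof. ∎

### 7.1. The Lovász bound

For self-dual codes, Ref. [1] also introduces a Lovász bound. It asks for a real matrix $\Gamma\succeq0$ with $\Gamma_{00}=1$, $\Gamma_{a0}=\Gamma_{aa}$, and $\operatorname{tr}\Gamma\ge2^n$. In addition, $\Gamma_{ab}=0$ whenever $a$ and $b$ anticommute or $0<\operatorname{wt}(a+b)<\delta$. Although this drops (b)–(d), nothing is lost.

**Proposition 11.** *For $K=1$, the solutions of the Lovász bound are exactly the pure solutions of the main SDP.*

*Proof.* Consider a pure solution of the main SDP. It has trace $2^n$ by (b) and (c). Its rows of weight $1,\dots,\delta-1$ vanish, so (b) gives the remaining zeros.

Conversely, let $\Gamma_{ab}=\langle v_a,v_b\rangle$ solve the Lovász bound. The matrix $H_{ab}=2^{-n}\chi_a(b)$ is symmetric and orthogonal, and so $H\preceq\mathbb 1$. By the Cauchy-Schwarz inequality and (a),

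$$
(\operatorname{tr}\Gamma)^2=\Big\langle v_0,\sum_av_a\Big\rangle^2\le\sum_{a,b}\Gamma_{ab}=2^n\operatorname{tr}(\Gamma H)\le2^n\operatorname{tr}\Gamma .
$$

Since $\operatorname{tr}\Gamma\ge2^n$, both inequalities are equalities. The first gives $\sum_av_a=2^nv_0$, and hence (c). The second gives $\Gamma H=\Gamma$, whose row $0$ yields (d). Using (a) once more,

$$
\Gamma_{ab}=2^{-n}\sum_e\Gamma_{ae}\,\chi_b(e)=2^{-n}\sum_e\Gamma_{ae}\,\chi_{a+b}(e)=\Gamma_{a,a+b},
$$

which is (b). Purity follows from $\Gamma_{aa}=\Gamma_{a0}$. ∎

The Lovász bound therefore contains both the lower and the upper bounds on the shadow. This explains why it refutes the $((4,1,3))_2$ and $((7,1,4))_2$ codes in Ref. [1].

## 8. Discussion

We showed that the shadow of a qubit code obeys packing inequalities, even when the code has no group structure. They place the $((8,9,3))_2$ code in an infinite family of excluded parameters, and they determine $K(n,3)$ for $n=8(4^m-1)/3$.

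We end with some open questions:

- Is the term $\gamma$ in Theorem 4 necessary? Removing it would give $K(11,3)\le41$.
- Can Theorem 1 recover the SDP bounds for impure codes of distance four and five?
- Are there parameters of pure codes that the main SDP excludes, but that the LP together with Corollary 2 does not?

### 8.1. Related work

Conway and Sloane introduced the shadow of a binary self-dual code. They also bounded its low-weight coefficients from above, using that the shadow is a translate of the code [5]. The same counting applies to stabilizer codes, and Lai recently used it to exclude a $[[17,6,5]]_2$ code [10]. Rains extended the non-negativity of the shadow to general qubit codes by means of the time-reversed projector [12]. Theorem 1 does the same for the upper bounds, with Bessel's inequality in place of counting. The averaging in Corollary 2 is that of Delsarte's code-anticode bound [6]. The parity of weights used in Theorem 10 is also central to the original proof that no $((7,1,4))_2$ code exists [8].

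Yu, Lai, and Oh strengthened the quantum Hamming bound with polynomials that vanish at pairs of adjacent integers [15]. Grishin and Zabokritskiy extended these bounds to impure codes of every distance [7]. Those polynomial bounds correspond to the choice $f_+=f_-$ in Proposition 8. Finally, Corollary 5 is similar in spirit to the theorem of Best and Brouwer that the triply shortened binary Hamming codes are optimal among all binary codes [3].

## References

[1] G. Anglès Munné, A. Nemec, and F. Huber. SDP bounds on quantum codes. arXiv:2408.10323.

[2] G. Anglès Munné and F. Huber. SDP bounds on quantum codes: rational certificates. arXiv:2603.19901.

[3] M. R. Best and A. E. Brouwer. The triply shortened binary Hamming code is optimal. *Discrete Math.* 17:235–245, 1977.

[4] A. R. Calderbank, E. M. Rains, P. W. Shor, and N. J. A. Sloane. Quantum error correction via codes over GF(4). *IEEE Trans. Inf. Theory* 44:1369–1387, 1998.

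[5] J. H. Conway and N. J. A. Sloane. A new upper bound on the minimal distance of self-dual codes. *IEEE Trans. Inf. Theory* 36:1319–1333, 1990.

[6] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.* 10, 1973.

[7] V. Grishin and A. L. Zabokritskiy. The strengthened quantum Hamming bound of Yu, Lai, and Oh. arXiv:2610.30088.

[8] F. Huber, O. Gühne, and J. Siewert. Absolutely maximally entangled states of seven qubits do not exist. *Phys. Rev. Lett.* 118:200502, 2017.

[9] E. Knill and R. Laflamme. Theory of quantum error-correcting codes. *Phys. Rev. A* 55:900–911, 1997.

[10] C.-Y. Lai. Twisted Fourier analysis of quantum weight enumerators. arXiv:2610.37894.

[11] E. M. Rains. Quantum weight enumerators. *IEEE Trans. Inf. Theory* 44:1388–1394, 1998.

[12] E. M. Rains. Quantum shadow enumerators. *IEEE Trans. Inf. Theory* 45:2361–2366, 1999.

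[13] P. Shor and R. Laflamme. Quantum analog of the MacWilliams identities for classical coding theory. *Phys. Rev. Lett.* 78:1600–1602, 1997.

[14] S. Yu, J. Bierbrauer, Y. Dong, Q. Chen, and C. H. Oh. All the stabilizer codes of distance 3. arXiv:0901.1968.

[15] S. Yu, C. H. Lai, and C. H. Oh. Strengthened quantum Hamming bound. arXiv:1005.4758.
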